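# How Much Enumeration Can Scenario Decomposition Save? Sharp Bounds for Bilevel Stochastic Problems with a Binary Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagos and Matsypura solve mixed-integer bilevel stochastic programs by dualizing non-anticipativity and removing leader decisions with no-good cuts. We determine how much enumeration this scenario-wise Lagrangian bound can save in the worst case. Let the leader have $n$ binary variables, let each of the $S$ scenario costs have range at most one, and fix a rational absolute tolerance $\epsilon\in(0,1)$. Up to factors polynomial in $n$ and $S$, the worst-case number of sets into which the leader's decisions must be divided before the bound certifies $\epsilon$-optimality is
$$\min\{2^n,\ (\epsilon e^{1-\epsilon})^{-S}\}.$$
The upper bound is existential and uses zero multipliers. The lower bound allows optimal multipliers, all follower cuts and arbitrary sets, and holds on bilevel knapsack instances of polynomial size. On some instances with $O(n)$ scenarios, or $O(n^2)$ scenarios and polynomially bounded coefficients, the algorithm must cut off all but $O(n)$ of the $2^n$ decisions. For an explicit fuel treatment instance with one fire and $n\to\infty$ areas, the root bound certifies every fixed tolerance above $1/4$, while every fixed tolerance below $1/4$ requires exponentially many sets.

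## 1 Introduction

In a bilevel stochastic program, a leader acts first, a scenario is revealed, and a follower then optimizes their own objective. The scenarios interact only through the leader's decision, so it is natural to give each scenario a copy of that decision and to price disagreements between the copies. Lagos and Matsypura (2026) build an exact algorithm on this idea. When the resulting bound stalls, they delete one leader decision by a no-good cut. Their termination argument rests on the finiteness of the leader's set. We ask how far it can be improved by better multipliers, better cuts, or branching.

We consider the problem
$$
\min\Big\{\sum_{s=1}^S p_s\,\phi_s^u(x,z_s)\ :\ x\in\mathcal X,\ \ z_s\in\mathcal D_s(x)\ \text{ for all } s\Big\}. \tag{BSP}
$$
Here $p_s>0$ is the probability of scenario $s$, and $\mathcal D_s(x)$ is the set of optimal follower responses. Write
$$
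f_s(x)=\min_{z\in\mathcal D_s(x)}\phi_s^u(x,z),\qquad F=\sum_s p_sf_s,\qquad f^\star=\min_{\mathcal X}F .
$$
For a nonempty set $Y\subseteq\mathcal X$, the best scenario-wise Lagrangian bound is
$$
L(Y)=\max\Big\{\sum_s p_s\min_{x\in Y}\big(f_s(x)+\lambda_s^\top x\big)\ :\ \sum_s p_s\lambda_s=0\Big\}. \tag{1}
$$
We call $Y$ *$\epsilon$-fathomable* if it is empty or $L(Y)\ge f^\star-\epsilon$. We omit $\epsilon$ when it is clear, and define:

- $\kappa_\epsilon$, the largest size of a fathomable set;
- $\nu_\epsilon$, the least number of fathomable sets that cover $\mathcal X$.

With the bound (1), the least possible number of no-good cuts is $|\mathcal X|-\kappa_\epsilon$. The least possible number of leaves under unrestricted branching on the leader's set is $\nu_\epsilon$. Clearly $\nu_\epsilon\ge|\mathcal X|/\kappa_\epsilon$.

We make two assumptions throughout.

**Assumption 1.** The set $\mathcal X\subseteq\{0,1\}^n$ is nonempty, and the minimum defining $f_s(x)$ is attained for all $x\in\mathcal X$ and all $s$.

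**Assumption 2.** For every $s$, $\max_{\mathcal X}f_s-\min_{\mathcal X}f_s\le1$.

Assumption 2 fixes the unit in which $\epsilon$ is measured, and can be arranged by scaling the leader's objective. Adding a constant to $f_s$ shifts $L$ and $f^\star$ equally, so we take $f_s(x)\in[0,1]$.

### 1.1 Literature Review

The bound (1) is that of dual decomposition (Carøe and Schultz, 1999). Closing its gap with no-good cuts goes back to Ahmed (2013); see also Ryan et al. (2016). Lagos and Matsypura (2026) combine such cuts with the follower cuts of Lozano and Smith (2017). They compare the result with the value-function reformulation of Tavaslıoğlu et al. (2019).

Dey et al. (2026) note that the general guarantees for these decomposition methods are of order $2^n$. They prove that branch-and-price needs only $n^{O(\sqrt{\ln S})}$ nodes, with high probability, on a class of random packing problems. Cifuentes et al. (2025) close the duality gap by dualizing nonlinear consistency constraints. Angulo and Dey (2026) show that several families of such constraints can require exponentially many members to do so without branching.

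For LP-based branch-and-bound with general linear disjunctions, Dadush and Tiwari (2020) and Dey et al. (2023) prove exponential lower bounds. Gläser and Pfetsch (2024) prove subexponential bounds for compact formulations. Like the first two works, we bound the number of points that one leaf can handle. The models differ: their disjunctions may involve all variables, whereas we allow arbitrary subsets of $\mathcal X$ and solve each scenario exactly at every node. We are not aware of earlier matching bounds in $S$ and $\epsilon$ for this setting.

Our proofs borrow random coding from rate-distortion theory (Shannon, 1959), with the one-sided error criterion studied by Verdú (1996). Multipliers are handled by a union bound over linear programming bases, as in Calafiore and Campi (2006).

### 1.2 Computational Complexity

Problem (BSP) is $\Sigma_2^p$-hard. This does not by itself bound the number of cuts or leaves, since evaluating (1) is already that hard with one scenario. Our lower bounds are unconditional and treat every evaluation of (1) as free. Section 4 shows that they also apply to instances whose root scenario subproblems are solvable in polynomial time and which have a compact single-level reformulation.

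### 1.3 Contributions and Outline

Our hard instances belong to the Uncertain Bilevel Knapsack Problem (UBKP), the first test class of Lagos and Matsypura. It is recalled in Section 2.2.

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and let $\rho=\epsilon e^{1-\epsilon}<1$.*

*(a) Every instance satisfying Assumptions 1 and 2 has*
$$
\kappa_\epsilon\ge\frac{\rho^S|\mathcal X|}{e(S+1)},\qquad
\nu_\epsilon\le\min\big\{|\mathcal X|,\ 1+e(S+1)\rho^{-S}\ln|\mathcal X|\big\}.
$$
*Both bounds hold with all multipliers set to zero.*

*(b) Let $\epsilon$ be rational. There is $C=C(\epsilon)$ such that, for all $n,S\ge1$, some UBKP instance satisfying the assumptions, with $\mathcal X=\{0,1\}^n$, $S$ equiprobable scenarios and encoding length polynomial in $n$ and $S$, has*
$$
\kappa_\epsilon\le CS^2\,(n+\rho^S2^n),\qquad
\nu_\epsilon\ge\frac{\min\{2^n/n,\ \rho^{-S}\}}{2CS^2}.
$$

*(c) Let $\epsilon$ be rational and $\delta>0$. If $S\ge(1+\delta)\,n/\log_2(1/\rho)$, some instance of the same kind has $\kappa_\epsilon\le C'n$, where $C'=C'(\epsilon,\delta)$.*

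For example, take $\epsilon=0.01$. The worst-case tree grows roughly like $37^S$ until it approaches complete enumeration, and $\lceil n/5\rceil$ scenarios can force $2^n-O(n)$ no-good cuts.

Part (c) is sharp in two respects. Every instance on $\{0,1\}^n$ has $\kappa_\epsilon\ge n+1$, by Proposition 1 below. And if $S\le(1-\delta)n/\log_2(1/\rho)$, part (a) gives a fathomable set of exponential size.

To prove (a), we group leader decisions by random lower estimates of their scenario costs. To prove (b) and (c), we draw costs from a distribution that is equally hard to estimate from below at every level. An affine estimate can adapt to only $n+1$ of these costs. Limited independence then allows a small knapsack follower to compute them.

Section 2 collects preliminary facts, and Section 3 proves Theorem 1. Section 4 treats knapsack instances with small coefficients. Section 5 treats fuel treatment planning, the second test class of Lagos and Matsypura. Section 6 concludes.

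## 2 Preliminaries

### 2.1 Relaxation

Problem (1) can be written as a feasible linear program whose value is at most $\min_YF$, so its maximum is attained. Shrinking $Y$ cannot decrease $L(Y)$. Hence subsets of fathomable sets are fathomable.

**Proposition 1.** *A nonempty set $Y$ is $\epsilon$-fathomable if and only if there are affine functions $\ell_s$ such that, on $Y$,*
$$
\ell_s\le f_s\ \text{ for all } s,\qquad \sum_sp_s\ell_s\ge f^\star-\epsilon. \tag{2}
$$
*In particular, every affinely independent set is $0$-fathomable.*

*Proof.* Given optimal multipliers in (1), take $\ell_s(x)=\min_{y\in Y}(f_s(y)+\lambda_s^\top y)-\lambda_s^\top x$. Conversely, given (2), take $\lambda_s=\sum_{t}p_t\nabla\ell_t-\nabla\ell_s$. These multipliers give $L(Y)\ge\min_Y\sum_sp_s\ell_s$. On an affinely independent set, each $f_s$ agrees with an affine function. ∎

Let $Y$ be the set of leader decisions not yet deleted. Lagos and Matsypura minimize
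$$
\sum_sp_s\Big(\phi_s^u(x_s,z_s)+\lambda_s^\top\big(x_s-\textstyle\sum_tp_tx_t\big)\Big) \tag{RBSP}
$$
over pairs $(x_s,z_s)$ with $x_s\in Y$ that satisfy the constraints of scenario $s$ and the current follower cuts. Their lower bound $LB$ is the largest value obtained so far. Since the incumbent value satisfies $UB\ge f^\star$, certifying $UB-LB\le\epsilon$ requires $LB\ge f^\star-\epsilon$.

**Proposition 2.** *For any multipliers, any valid follower cuts and any order of deletion, a run that reaches $LB\ge f^\star-\epsilon$ has made at least $|\mathcal X|-\kappa_\epsilon$ no-good cuts. A tree that branches on subsets of $\mathcal X$ and certifies tolerance $\epsilon$ using (RBSP) has at least $\nu_\epsilon$ leaves.*

*Proof.* Subtracting $\sum_tp_t\lambda_t$ from every multiplier leaves (RBSP) unchanged. The objective then equals $\sum_sp_s(\phi_s^u(x_s,z_s)+\lambda_s^\top x_s)$, with $\sum_sp_s\lambda_s=0$. Valid follower cuts retain every pair with $z_s\in\mathcal D_s(x_s)$, so the optimal value is at most $L(Y)$. By monotonicity of $L$, the set remaining at the end of the run is fathomable. Likewise, the leaves of the tree give fathomable sets that cover $\mathcal X$. ∎

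The algorithm makes at most one no-good cut per iteration, so the first bound also applies to its iteration count.

### 2.2 Knapsack Followers

In the UBKP, all variables are binary and all data are nonnegative. The leader satisfies $b_1^\top x\le c_1$ and has cost $-(d_1^s)^\top x-(d_2^s)^\top z$ in scenario $s$. The follower maximizes $(d_3^s)^\top z$ subject to the single constraint
$$(b_1^s)^\top x+(b_2^s)^\top z\le c_2^s.$$
We always take $b_1=\mathbf 1$, $c_1=n$, $d_1^s=0$ and $d_3^s=b_2^s$. Thus $\mathcal X=\{0,1\}^n$, and the follower fills the knapsack as far as possible.

**Lemma 1.** *Let $K\ge1$ be an integer and $v:\{0,1\}^n\to\{0,\dots,K\}$. In each of the following cases, there is a scenario with a unique optimal follower response to every $x$ and with leader cost $v(x)/K-1$.*

*(i) A circuit with $G$ NAND gates outputs the binary digits of $K-v(x)$. The scenario has $2G$ follower items and weights of $O(G)$ bits.*

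*(ii) We have $v(x)=h(a^\top x)$, where $a\in\mathbb Z_{\ge0}^n$, $A=\sum_ia_i$ and $h:\{0,\dots,A\}\to\{0,\dots,K\}$. The scenario has $A+1$ follower items, and integer weights and capacity at most $2A+1$.*

*Proof.* (i) We use the usual digit encoding from subset-sum reductions. Give gate $k$ two follower variables $z_k,z_k'$. Let $\alpha_k,\beta_k$ be its inputs, each a leader variable or the variable $z_j$ of an earlier gate. The equation
$$\alpha_k+\beta_k+2z_k+z_k'=3$$
forces $z_k=\operatorname{NAND}(\alpha_k,\beta_k)$ and determines $z_k'$. Use the knapsack constraint
$$\sum_k6^k(\alpha_k+\beta_k+2z_k+z_k')\le3\sum_k6^k .$$
Every bracket lies in $\{0,\dots,5\}$, so equality holds exactly when all gate equations hold. The unique optimal response therefore evaluates the circuit. Give the leader profit $2^i/K$ on output bit $i$.

(ii) Take $b_1^s=a$ and capacity $2A+1$. Item $t\in\{0,\dots,A\}$ has weight $2A+1-t$ and leader profit $1-h(t)/K$. No two items fit together, and only item $t=a^\top x$ fills the knapsack. ∎

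After adding one to the cost, we obtain $f_s=v/K$.

## 3 Proof of the Main Result

We first construct a random fathomable set that contains each decision with a prescribed probability.

**Proposition 3.** *Let $\epsilon\in(0,1)$. There is a random set $Y\subseteq\mathcal X$, always fathomable with zero multipliers, such that $\Pr(x\in Y)\ge\rho^S/(e(S+1))$ for every $x\in\mathcal X$.*

*Proof.* Draw $\beta>0$ with density $(\epsilon/S)e^{-\beta\epsilon/S}$. Given $\beta$, draw independent thresholds $w_s$: with probability $1/(1+\beta p_s)$ let $w_s=0$, and otherwise let $w_s$ be uniform on $[0,p_s]$. Put
$$
Y=\Big\{x\in\mathcal X:\ p_sf_s(x)\ge w_s\text{ for all }s,\quad F(x)\le\sum_sw_s+\epsilon\Big\}.
$$
If $Y$ is nonempty, zero multipliers give $L(Y)\ge\sum_sw_s\ge f^\star-\epsilon$.

Fix $x$ and write $a_s=p_sf_s(x)$. Let $E_1,\dots,E_S$ be independent exponential variables of mean one. Given $\beta$, the law of $a_s-w_s$, restricted to $[0,\infty)$, has an atom $1/(1+\beta p_s)$ at $a_s$ and density $\beta/(1+\beta p_s)$ on $[0,a_s)$. This is the law of $u=\min\{a_s,E_s/\beta\}$, weighted by $e^{\beta u}/(1+\beta p_s)$. With $Z(\beta)=\sum_s\min\{\beta a_s,E_s\}$, we obtain
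$$
\Pr(x\in Y\mid\beta)=\prod_s(1+\beta p_s)^{-1}\ \mathbb E\big[e^{Z(\beta)}\mathbf 1\{Z(\beta)\le\beta\epsilon\}\big].
$$
The arithmetic–geometric mean inequality, followed by $y\le e^{y-1}$ at $y=\epsilon(1+\beta/S)$, gives
$$
\prod_s(1+\beta p_s)^{-1}\ge(1+\beta/S)^{-S}\ge\rho^Se^{-\beta\epsilon}.
$$

The function $Z$ is continuous, nondecreasing and bounded, with $Z(0)=0$. Let $\tau$ be the largest $\beta\ge0$ with $Z(\beta)\ge\beta\epsilon$. Then $\tau\epsilon\le\sum_sE_s$, and $\tau\epsilon\le Z(\beta)<\beta\epsilon$ for all $\beta>\tau$. Integrating over $\beta$ yields
$$
\Pr(x\in Y)\ge\rho^S\,\mathbb E\int_\tau^\infty\frac\epsilon S\,e^{-\beta\epsilon/S}e^{-(\beta-\tau)\epsilon}\,d\beta
=\frac{\rho^S}{S+1}\,\mathbb E\,e^{-\tau\epsilon/S}.
$$
Since $\mathbb E[\tau\epsilon]\le S$, Jensen's inequality shows that the last expectation is at least $1/e$. ∎

We turn to the hard instances. Let $\epsilon=H/(H+K)$ for integers $H\ge2$ and $K\ge1$. Let $\pi$ be the law of $\min\{u,K\}$, where $u$ is uniform on $\{0,\dots,H+K-1\}$. Set $\theta=1-1/H$. Define $\psi(y)=\theta^y$ for $y\ge0$ and $\psi(y)=0$ for $y<0$.

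**Lemma 2.** *If $v$ has law $\pi$, then $\mathbb E\,\psi(v-w)\le\epsilon$ for every real $w$.*

*Proof.* Replacing $w$ by $\max\{0,\lceil w\rceil\}$ cannot decrease $\psi(v-w)$. If $w>K$, the expectation is zero. For $w\in\{0,\dots,K\}$, it equals
$$
\frac1{H+K}\Big(\sum_{i=0}^{K-w-1}\theta^i+H\theta^{K-w}\Big)=\frac H{H+K}=\epsilon.\qquad∎
$$

The following random model is used here and in Section 4. There are $S=Jg$ equiprobable scenarios $s=(j,i)$, arranged in $J$ blocks of size $g$. Block $j$ has a fixed *label map* $t_j$ on $\{0,1\}^n$.

Let $\pi'$ be a distribution on $\{0,\dots,K\}^g$ under which the coordinate sum is constant, and suppose $\pi'\le\Lambda\pi^{\otimes g}$ pointwise. For example, conditioning $\pi^{\otimes g}$ on its most likely sum gives $\Lambda=gK+1$. For each block $j$ and label $t$, draw a vector $v^{j,t}$ with law $\pi'$, and set
$$
f_{(j,i)}(x)=v_i^{\,j,t_j(x)}/K .
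$$
Then $F$ is constant, so $F\equiv f^\star$.

Put $D=n+1$ and $m=cD$, where $c\ge1$ is an integer. We require only limited independence: for each set $Y$ of $m$ decisions, the vectors $v^{j,t}$ with $1\le j\le J$ and $t\in t_j(Y)$ are independent.

**Lemma 3.** *Let $\gamma\in[0,1)$. If $|Y|=m$ and $\sum_j|t_j(Y)|\ge(1-\gamma)Jm$, then $Y$ is fathomable with probability at most $\rho_1^{Sm}$, where*
$$
\ln\frac{\rho_1}{\rho}=\frac1{H-1}+\frac{\ln\Lambda}{g}+\gamma\ln\frac1\epsilon+\frac1c\ln\frac{ec}{\epsilon}. \tag{3}
$$

*Proof.* Write $v_s=Kf_s$ and define
$$
G_s=\min\Big\{\sum_{x\in Y}\big(v_s(x)-\ell(x)\big)\ :\ \ell\text{ affine},\ \ell\le v_s\text{ on }Y\Big\}.
$$
If $Y$ is fathomable, then (2) and $F\equiv f^\star$ give $\sum_sG_s\le K\epsilon Sm$.

The numbers $G_s$ depend on at most $Jm$ independent vectors. Replacing the law of each vector by $\pi^{\otimes g}$ costs a factor of at most $\Lambda^{Jm}$ in probability and makes the $G_s$ independent. Let $\mathbb E_0$ denote expectation after this replacement. Markov's inequality gives
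$$
\Pr(Y\text{ is fathomable})\le\Lambda^{Jm}\,\theta^{-K\epsilon Sm}\prod_s\mathbb E_0\,\theta^{G_s}. \tag{4}
$$

Fix $s=(j,i)$. Regard the program defining $G_s$ as a linear program over restrictions of affine functions to $Y$. It is feasible, its objective is bounded below, and its feasible region contains no line. It therefore has an optimal vertex. This vertex is the affine interpolant $\ell_B$ of $v_s$ on some affine basis $B$ of $Y$. Hence
$$
\theta^{G_s}\le\sum_B\ \prod_{x\in Y}\psi\big(v_s(x)-\ell_B(x)\big),
$$
where the sum runs over at most $\sum_{k\le D}\binom mk\le(ec)^D$ bases.

Fix $B$ and condition on the values of $v_s$ on $B$. This fixes $\ell_B$ on $Y$. For each label in $t_j(Y)\setminus t_j(B)$, keep the factor of one point with that label, and bound all other factors by one. The retained factors are independent, and there are at least $|t_j(Y)|-D$ of them. By Lemma 2,
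$$
\mathbb E_0\,\theta^{G_s}\le(ec)^D\,\epsilon^{|t_j(Y)|-D}.
$$
Finally, $K\epsilon=H(1-\epsilon)$, so
$$
\theta^{-K\epsilon}=\Big(1+\frac1{H-1}\Big)^{H(1-\epsilon)}\le e^{1-\epsilon+1/(H-1)}.
$$
Substituting these two estimates into (4) proves the lemma. ∎

### 3.1 Proof of Theorem 1

*Part (a).* Let $\omega=\rho^S/(e(S+1))$. The set in Proposition 3 has expected size at least $\omega|\mathcal X|$, which gives the bound on $\kappa_\epsilon$. Now draw $M=\lfloor\omega^{-1}\ln|\mathcal X|\rfloor+1$ independent copies. The expected number of uncovered decisions is at most $|\mathcal X|e^{-\omega M}<1$, so some outcome covers $\mathcal X$. The singletons give a cover of size $|\mathcal X|$.

*Construction for (b) and (c).* Write $\epsilon=a/b$ in lowest terms, and take $H=a(S+1)$ and $K=(b-a)(S+1)$. Use $J=1$, $g=S$, $t_1(x)=x$ and $\gamma=0$. The integer $c$, and with it $m=c(n+1)$, is chosen below.

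Partition $\{0,\dots,H+K-1\}^S$ according to the value of $\sum_s\min\{u_s,K\}$, and let $\mathcal U$ be a largest class. Then $|\mathcal U|\ge(H+K)^S/(SK+1)$.

We use the standard polynomial construction of $m$-wise independent variables (Joffe, 1974). Let $k$ be least with $2^k\ge\max\{2^n,|\mathcal U|\}$. Identify the elements of $\mathbb F_{2^k}$ with bit strings and with the integers $0,\dots,2^k-1$. Embed $\{0,1\}^n$ by padding with zeros. Choose a uniformly random polynomial $Q$ of degree less than $m$ over this field. By interpolation, its values at any $m$ distinct points are independent and uniform.

Let $u(x)$ be the element of $\mathcal U$ with lexicographic rank $Q(x)\bmod|\mathcal U|$, and put $v_s(x)=\min\{u_s(x),K\}$. Each element of $\mathcal U$ has probability at most $2/|\mathcal U|$. Thus $f_s=v_s/K$ follows the random model with $\Lambda=2(SK+1)=O_\epsilon(S^2)$.

Dynamic programming over partial sums counts the elements of $\mathcal U$ with any given prefix. An element can therefore be recovered from its rank in polynomial time. For each fixed $Q$, the function $K-v_s$ has a circuit of size polynomial in $n$, $S$ and $m$. Lemma 1(i) turns these circuits into a UBKP instance.

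By Lemma 3, the expected number of ordered $m$-tuples of distinct decisions that form a fathomable set is at most $(2^n\rho_1^S)^m$. Fix $Q$ for which the number is no larger. If $\kappa_\epsilon\ge m$, a largest fathomable set contains at least $(\kappa_\epsilon-m)^m$ such tuples. In all cases, using (3) and $H-1\ge S$,
$$
\kappa_\epsilon\le m+2^n\rho_1^S\le c(n+1)+e\Lambda\,2^n\rho^S\,(ec/\epsilon)^{S/c}. \tag{5}
$$

*Part (b).* Take $c=\lceil2S\ln(eS/\epsilon)\rceil=O_\epsilon(S^2)$ and put $y=c/S$. Then
$$\ln(ec/\epsilon)=\ln(eS/\epsilon)+\ln y\le y/2+y/2=y,$$
so the last factor in (5) is at most $e$. This gives the bound on $\kappa_\epsilon$. The bound on $\nu_\epsilon$ follows from $\nu_\epsilon\ge2^n/\kappa_\epsilon$.

*Part (c).* Take $c=c(\epsilon,\delta)$ so large that $(ec/\epsilon)^{1/c}\le\rho^{-\delta/(2+2\delta)}$. The hypothesis gives $2^n\le\rho^{-S/(1+\delta)}$. The last term in (5) is then at most $e\Lambda\rho^{S\delta/(2+2\delta)}$, which is bounded uniformly in $S$. ∎

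**Remark (nonlinear multipliers).** Fix a $D$-dimensional space $\mathcal V$ of functions on $\{0,1\}^n$ that contains the constants. Replace the terms $\lambda_s^\top x$ in (1) by functions in $\mathcal V$ with weighted sum zero. A fathomable set again satisfies (2), now with $\ell_s\in\mathcal V$. Lemma 3 holds with interpolation sets for $\mathcal V|_Y$ in place of affine bases. Thus part (c) gives $\kappa_\epsilon\le C'D$, with the same number of scenarios and an instance of size polynomial in $n$, $S$ and $D$. This covers each fixed level of the monomial hierarchy of Cifuentes et al. (2025).

## 4 Uncertain Bilevel Knapsack Problem

### 4.1 Instances with Small Coefficients

The weights in Theorem 1 have polynomially many bits. We now make their values polynomially bounded. Call a family of UBKP instances *small* if:

- $\mathcal X=\{0,1\}^n$, the scenarios are equiprobable, and Assumptions 1 and 2 hold;
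- the number of follower items, the weights, the capacities and the follower profits are integers bounded by a polynomial in $n$;
- the leader profits lie in $\{0,1/K,\dots,1\}$ for a constant $K$.

For such instances, $f_s(x)+\lambda^\top x$ can be minimized over $\mathcal X$ in polynomial time, by dynamic programming over the value of $(b_1^s)^\top x$.

**Theorem 2.** *Fix a rational $\epsilon\in(0,1)$.*

*(a) There is a small family with $O(n^2)$ scenarios, $O(n^3)$ follower items and weights $O(n^3)$ for which $\kappa_\epsilon=O(n)$.*

*(b) For fixed $\alpha,\delta>0$, there is a small family with at most $\alpha n$ scenarios for which $\kappa_\epsilon\le2^{\delta n}(1+\rho^{\alpha n}2^n)$ for all large $n$. The degree of the polynomial bound depends on $\delta$.*

Part (b) shows that small instances come arbitrarily close to the exponent in Theorem 1.

*Proof.* Use the random model with fully independent vectors and $\Lambda=gK+1$. Given $\eta>0$, choose constants $H$ and $K$, and then $g$, $\gamma>0$ and $c$, so that the right side of (3) is at most $\eta$. Let $m=c(n+1)$.

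The labels come from a Reed–Solomon code. For an integer $B\ge1$, put $r=\lceil n/B\rceil$. Choose a prime $q$ with $\max\{J,2^B\}<q\le2\max\{J,2^B\}$. Index the leader variables from zero, and define
$$
t_j(x)=\sum_{i=0}^{n-1}a_{ji}x_i,\qquad a_{ji}=\big(2^{\,i\bmod B}\,j^{\lfloor i/B\rfloor}\big)\bmod q\ \in\{1,\dots,q-1\}.
$$
Modulo $q$, the integer $t_j(x)$ is the value at $j$ of the polynomial whose $r$ coefficients are the base-$2^B$ digits of $x$. Hence the labels in any $r$ blocks determine $x$. Lemma 1(ii) realizes each scenario with $O(nq)$ items and weights $O(nq)$.

(a) Take $B=1$, $\eta=\frac12\ln(1/\rho)$ and
$$J=\big\lceil\max\{mn/\gamma,\ (2n+1)/\log_2(1/\rho)\}\big\rceil=O(n^2).$$
Two distinct decisions share a label in fewer than $n$ blocks. Every set $Y$ of size $m$ therefore satisfies
$$\sum_j\big(m-|t_j(Y)|\big)\le n\binom m2\le\gamma Jm .$$
By Lemma 3, the expected number of fathomable sets of size $m$ is at most $(2^n\rho^{S/2})^m<1$. Some outcome has $\kappa_\epsilon<m$.

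(b) Take $\eta=\delta\ln2/(2\alpha)$, $J=\lfloor\alpha n/g\rfloor$ and $B=\lceil(3/\delta)\log_2n\rceil$. Then $q$ is polynomial in $n$. Since $Jm=O(n^2)$, for large $n$ we have $r\le\gamma J$ and $(Jm)^r\le2^{\delta n}$.

Call a sequence of $m$ decisions *spread* if each term repeats an earlier term's label in fewer than $r$ blocks. The terms of such a sequence are distinct and satisfy the hypothesis of Lemma 3. Hence, in some outcome, at most $(2^n\rho_1^S)^m$ spread sequences form fathomable sets.

Given the earlier terms, at most $\binom Jrm^r\le(Jm)^r$ decisions are forbidden as the next term, because $r$ labels determine a decision. A set of size $\kappa_\epsilon>(Jm)^r$ thus contains at least $(\kappa_\epsilon-(Jm)^r)^m$ spread sequences. It follows that
$$
\kappa_\epsilon\le(Jm)^r+2^n\rho_1^S\le2^{\delta n}+2^n\rho^{\alpha n-g}\,2^{\delta n/2},
$$
which gives the claim for large $n$. ∎

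Two variations of part (a) are useful. Write $\bar F$ for the constant value of $F$. For large $n$, the set $\mathcal X$ is not fathomable. Since $L(\mathcal X)\ge0$, we have $\bar F>\epsilon$.

*Relative gaps.* The optimal profit is $1-\bar F<1-\epsilon$. Certifying it within a factor $1/(1-\epsilon)$ therefore certifies absolute tolerance $\epsilon$. Thus, for every constant factor, some small family needs $2^n-O(n)$ no-good cuts to certify that factor.

*Unique optima.* Ties are not the cause of the lower bound. Build the instance for a rational $\epsilon'\in(\epsilon,1)$. Only $x=0$ has label zero, so we may multiply all costs $f_s(0)$ by $1-(\epsilon'-\epsilon)/\bar F$ without changing other costs. Now $x=0$ beats every other decision by $\epsilon'-\epsilon$. The target $f^\star-\epsilon$ equals the old target $\bar F-\epsilon'$, and no value $L(Y)$ has increased. Hence $\kappa_\epsilon=O(n)$ still holds.

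### 4.2 Tavaslıoğlu et al. Reformulation

The benchmark used by Lagos and Matsypura, called P4, is a single-level integer program. It has shared variables $x$ and, for each scenario, follower variables $z_s$ and indicators $u^s$ for the possible values of $(b_1^s)^\top x$. No constraint involves variables of two different scenarios. On the instances of Theorem 2, P4 has polynomial size.

**Proposition 4.** *Consider an LP-based branch-and-cut tree for P4 that certifies tolerance $\epsilon$. Suppose that each branching constraint and each cut involves only $x$ and the variables of one scenario, and that each cut is valid for all integer feasible points of its node. Then the tree has at least $\nu_\epsilon$ leaves. On the instances of Theorem 2(a), this is $\Omega(2^n/n)$.*

*Proof.* Extend each $x\in\mathcal X$ to a feasible point of P4 with scenario costs $f_s(x)$. For a leaf, let $Y$ consist of the decisions whose extensions satisfy its branching constraints. These sets cover $\mathcal X$.

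If $Y\ne\emptyset$, the leaf relaxation has the form $(x,z_s,u^s)\in P_s$ for all $s$, where the polytopes $P_s$ contain the extensions of $Y$. By linear programming duality, its value is
$$\max_{\sum_sp_s\lambda_s=0}\ \sum_sp_s\min_{P_s}\big(\phi_s^u+\lambda_s^\top x\big)\le L(Y).$$
The leaf is pruned only if this value is at least $f^\star-\epsilon$. So $Y$ is fathomable. ∎

## 5 Bilevel Fuel Treatment Planning

The knapsack instances were obtained by a probabilistic argument. We now give an explicit instance in the fuel treatment model.

### 5.1 Formulation

Let the number of areas $n\ge4$ be even. Each area is either left untreated or treated at unit cost, and the budget is $n/2$. There is one period and one cluster, in which nature may start one fire.

There is one scenario for each pair $\{i,j\}$ of areas, and these $S=\binom n2$ scenarios are equiprobable. In scenario $\{i,j\}$, a fire causes unit damage if it occurs in an untreated area of the pair, and no damage otherwise. Writing $y_i=1$ when area $i$ is untreated, we have
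$$
\mathcal X=\Big\{y\in\{0,1\}^n:\sum_iy_i\ge n/2\Big\},\qquad f_{ij}(y)=\max\{y_i,y_j\}.
$$
The treatment indicators are $y_i$ and $1-y_i$, so using $y$ alone does not change (1). The set $\mathcal X^\star$ of optimal plans consists of the $\binom n{n/2}$ plans that exhaust the budget, and
$$f^\star=\frac12+\frac n{4(n-1)} .$$

### 5.2 A Sharp Tolerance Threshold

Let $h_2$ denote the binary entropy function.

**Theorem 3.** *The instance above has the following properties.*

*(a) If $\epsilon\ge n/(4(n-1))$, then $\mathcal X$ is fathomable.*

*(b) For fixed $0<\epsilon<1/4$ and $n\to\infty$, every fathomable set contains at most $2^{(h_2(\sqrt\epsilon)+o(1))n}$ optimal plans. Hence*
$$\nu_\epsilon\ge2^{(1-h_2(\sqrt\epsilon)-o(1))n},\qquad |\mathcal X|-\kappa_\epsilon\ge(1-o(1))\binom n{n/2}.$$

*(c) A subset of $\mathcal X^\star$ is $0$-fathomable if and only if it is affinely independent. Hence $|\mathcal X|-\kappa_0\ge\binom n{n/2}-n$.*

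The proof uses three known results.

- **Reweighting** (Cohen et al., 2015, Lemma 1). Let $A$ be a matrix with $d$ columns and let $\eta>0$. There is a diagonal matrix $W$, with diagonal entries in $[0,1]$ of which at most $d/\eta$ differ from one, such that the orthogonal projection onto the column space of $WA$ has all diagonal entries at most $\eta$.
- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $Q$ of degree at most two in independent uniform signs satisfies $(\mathbb E|Q|^{10})^{1/10}\le9(\mathbb EQ^2)^{1/2}$.
- **Isoperimetry** (Harper, 1966). Let $b(k)=\sum_{i\le k}\binom ni$. If a subset of the $n$-cube has at least $b(k)$ points, then at least $b(k+t)$ points lie within Hamming distance $t$ of it.

For $\sigma\in\{-1,1\}^n$, let $\chi(\sigma)=(\sigma_i\sigma_j)_{i<j}\in\mathbb R^S$.

**Lemma 4.** *Let $U\subseteq\mathbb R^S$ be a subspace of dimension at most $n+1$. For all but an $o(1)$ fraction of the vectors $\sigma$, the $\ell_1$ distance from $\chi(\sigma)$ to $U$ is at least $(1-o(1))S$. Both error terms are uniform in $U$.*

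*Proof.* Write $U$ as the column space of a matrix $A$ with $n+1$ columns. Apply the reweighting result with $\eta=n^{-1/2}$, and let $P$ be the resulting projection.

For uniform $\sigma$, the coordinates of $\chi=\chi(\sigma)$ are orthonormal random variables. Thus $(P\chi)_s$ is a quadratic polynomial with second moment $P_{ss}\le n^{-1/2}$. Put $\xi=n^{-1/40}$. Hypercontractivity, Markov's inequality and a union bound give
$$
\Pr\big(\|P\chi\|_\infty>\xi\big)\le n^2\big(9n^{-1/4}/\xi\big)^{10}=9^{10}n^{-1/4}.
$$

Suppose $\|P\chi\|_\infty\le\xi$, and set $w=W(I-P)\chi$. Then $w^\top A=0$ and $\|w\|_\infty\le1+\xi$. Moreover,
$$
w^\top\chi=\operatorname{tr}W-(P\chi)^\top W\chi\ge S-(n+1)\sqrt n-\xi S.
$$
For every $u\in U$, we conclude that $\|\chi-u\|_1\ge w^\top\chi/(1+\xi)\ge(1-o(1))S$. ∎

*Proof of Theorem 3.* (a) The affine functions $(y_i+y_j)/2$ lie below $f_{ij}$. Their average is $\sum_iy_i/n\ge1/2$ on $\mathcal X$. Apply Proposition 1.

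For (b) and (c), let $Y\subseteq\mathcal X^\star$ be nonempty and fathomable, and take $\ell_{ij}$ as in (2). Since $F=f^\star$ on $Y$, the slacks $r_{ij}=f_{ij}-\ell_{ij}$ satisfy
$$
r_{ij}(y)\ge0,\qquad\sum_{i<j}r_{ij}(y)\le\epsilon S\qquad(y\in Y). \tag{6}
$$

(b) Identify $y$ with $\sigma=2y-\mathbf 1$. Since $4f_{ij}=3+\sigma_i+\sigma_j-\sigma_i\sigma_j$, we have
$$
\sigma_i\sigma_j+4r_{ij}(y)=3+\sigma_i+\sigma_j-4\ell_{ij}(y).
$$
The right side is affine in $y$. The vectors $\chi(\sigma)+4r(y)$ therefore lie in one subspace $U$ of dimension at most $n+1$. By (6), $\chi(\sigma)$ is within $\ell_1$ distance $4\epsilon S$ of $U$ for every $\sigma\in Y$.

Let $k$ be largest with $|Y|\ge b(k)$. Then $k<n/2$, because $|Y|\le\binom n{n/2}$. By isoperimetry, at least half of the cube is within Hamming distance $n/2-k$ of $Y$. For large $n$, one such point $\sigma'$ satisfies the conclusion of Lemma 4. Choose $\sigma\in Y$ at distance $d\le n/2-k$ from it. Then
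$$\|\chi(\sigma')-\chi(\sigma)\|_1=2d(n-d)\le n^2/2-2k^2.$$
The triangle inequality gives
$$
(1-o(1))S\le n^2/2-2k^2+4\epsilon S,
$$
and hence $k\le(\sqrt\epsilon+o(1))n$. Since $\sqrt\epsilon<1/2$, we obtain
$$|Y|<b(k+1)\le2^{(h_2(\sqrt\epsilon)+o(1))n}.$$
Apply this to the intersection of any fathomable set with $\mathcal X^\star$. The stated consequences follow from $|\mathcal X^\star|=2^{(1-o(1))n}$.

(c) If $\epsilon=0$, then (6) forces $f_{ij}=\ell_{ij}$ on $Y$. So $y_iy_j=y_i+y_j-f_{ij}$ agrees with an affine function on $Y$. Together with $y_i^2=y_i$, this shows that restrictions of affine functions to $Y$ are closed under multiplication. They therefore include the indicator of each point of $Y$, which is a product of factors $y_i$ and $1-y_i$. Hence $Y$ is affinely independent. The converse is in Proposition 1. Finally, $\mathcal X^\star$ lies in a hyperplane, so its affinely independent subsets have at most $n$ points. ∎

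## 6 Concluding remarks

For binary leaders and scenario costs of range at most one, the worst-case number of sets needed by the bound (1) is $\min\{2^n,(\epsilon e^{1-\epsilon})^{-S}\}$, up to polynomial factors, at each fixed rational tolerance $\epsilon\in(0,1)$. Optimal multipliers do not change this rate. With linearly many scenarios, the exhaustion argument of Lagos and Matsypura is tight up to an additive $O(n)$ in the number of no-good cuts.

The upper bound shows that small covers exist, but does not give an efficient branching rule. The lower bounds do not cover methods that solve several scenarios jointly, add cuts linking different scenarios, or design nonlinear multipliers from the instance. It would be interesting to determine the corresponding rate when each node may also group scenarios into subproblems of bounded size.
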